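# The Stability Region of Cascaded Hybrid Optimization in Asynchronous Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascaded hybrid optimization trains the clients of a Vertical Federated Learning (VFL) system with zeroth-order optimization (ZOO) and the server with first-order optimization (FOO). Its appeal is that the server can learn quickly while the clients learn slowly. We ask whether the two learning rates can be chosen separately, and answer the question for least squares. In general they cannot. Let there be $n$ samples with features of bounded norm, $d$ parameters per client, a server rate $\eta_0$ and a client rate $\eta$. Up to constants depending only on the activation probabilities, the cascade is mean-square stable on every data set exactly when
$$\eta_0+\eta d+n\,\eta\min\{\eta_0,\eta\}\lesssim 1 .$$
The last term comes from the interaction of the two optimizers through the table of stale embeddings. We prove that it is present precisely when all parties can represent a common function, for which an intercept at every party is enough. We then show that it disappears, on every data set and at no communication cost, if the server also trains on stored rows of its table.

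## I. Introduction

VFL lets several parties fit one model when each holds different features of the same samples. The clients map their features to embeddings, and a server that holds the labels combines them into a prediction. In asynchronous VFL [2], [3], [4], the clients do not wait for each other. The server stores the latest embedding of every sample from every client and computes with these stale values.

Wang et al. [1] proposed a cascade of two optimizers for this setting. A client receives only two loss values and takes a ZOO step, while the server takes a FOO step. Their analysis restricts the server's rate by the smoothness and the clients' rate by the smoothness and the client dimension. Staleness then adds an error of order $\eta^2\tau^2d$, where $\tau$ bounds the delay.

However, the table has $nM$ entries for $M$ clients, and each round refreshes one of them. Hence $\tau\ge nM$, and the guarantee is informative only for learning rates below order $1/n$. At such rates, a whole pass over the data moves the model no further than one full-gradient step. What happens at larger rates is unknown, and this is where a fast server should matter.

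This raises the question: *Can a first-order server and zeroth-order clients each use the learning rate that would be safe for it alone?*

We show that the answer is no, for a reason specific to this design. Suppose every party has an intercept. Raising the clients' intercepts and lowering the server's leaves the prediction unchanged. Exact gradients never move in this direction, but ZOO noise performs a random walk along it. With a fixed server, the stale entries would pull each client back. A trained server cancels this pull, because every row it sees already contains the active client's fresh embedding. The table then mixes entries from different stages of the walk. This enlarges the residuals, and the ZOO noise grows in proportion to them.

The contributions are as follows:

- We prove that the cascade diverges exponentially at learning rates of order $n^{-1/2}$ whenever the parties share a feature direction, under mild regularity conditions. This happens from every initial point, including a minimizer.
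- We prove a matching convergence theorem, which determines the worst-case stability region in both learning rates. The guaranteed range of a common learning rate grows from order $1/n$ to the optimal order $1/(d+\sqrt n)$.
- We prove that the stability condition does not involve $n$ when no direction is shared. Replaying stored rows on the server enforces this situation on every data set.

**Justification of the Setting:** We work with least squares, the standard model for questions of learning-rate stability. A divergence result there also limits every guarantee for a larger class of models that contains it. Our convergence results need no strong convexity, bounded gradients or bounded delays.

## II. Related Work

**Hybrid-Order Training.** ZOO was applied to asynchronous VFL in [3] and cascaded with a FOO server in [1]. Hybrid-order methods have since been developed for split learning [5], [6], [7]. We know of no earlier instability result for the cascade.

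**Delay Tolerance.** The closest guarantees are those of [1] and of VAFL [2]. For delays bounded by $\tau$, Theorem 1 of [2] takes a learning rate of at most $1/(4(1+\tau)L)$, where $L$ is the smoothness constant. Its version for geometric delays also shrinks the rate with the delay. Both papers cover non-convex losses, which we do not. Unbounded and unknown delays have been studied for coordinate methods [8], [9], which have no per-sample table. Mitliagkas et al. [10] observed that geometric staleness acts like momentum, and the moving average in our proof follows their idea.

**Mean-Square Stability.** Song et al. [11] characterize the mean-square stability of ZOO on quadratics without delay. Kunin et al. [12] study how stochastic training breaks the conservation laws that come from parameter symmetries, and our divergence proof uses such a broken law. Separating a random linear system into its mean and a noise feedback loop is standard in control [13]. Our task is to bound that loop uniformly over the data.

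**Reuse of Cached Embeddings.** FedBCD [14] and CELU-VFL [15] train on cached statistics to save communication, and treat the resulting staleness as a cost. Replay is therefore a known operation. Its stabilizing effect is, to our knowledge, new.

## III. Method

### A. Problem Definition

Party $0$ is the server and parties $1,\dots,M$ are the clients. Party $m$ has parameters $w_m\in\mathbb R^{d_m}$ and a matrix $X_m\in\mathbb R^{n\times d_m}$ with rows $x_{i,m}^\top$. The server's features may consist of just an intercept. The parties minimize
$$f(w)=\frac1{2n}\Big|\sum_{m=0}^M X_mw_m-y\Big|^2,$$
where $|\cdot|$ is the Euclidean norm. Fix a minimizer $w^*$ with value $f^*$. Write $e=\sum_mX_mw_m^*-y$ and $\sigma=\max_i|e_i|$.

### B. Cascaded Hybrid Optimization

The server stores a column $c_m\in\mathbb R^n$ for each client, initialized to $X_mw_m^0$. The following is one round of Algorithm 1 of [1], for sample $i$ and client $m$.

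1. The client draws $u$ uniformly from the unit sphere. It sends $x_{i,m}^\top w_m$ and $x_{i,m}^\top(w_m+\mu u)$, where $\mu>0$.
2. The server overwrites $c_{i,m}$ with the first value and forms the residual
$$r_{i,m}=x_{i,0}^\top w_0+x_{i,m}^\top w_m+\sum_{k\ne m}c_{i,k}-y_i.\tag{1}$$
 It returns $\ell=\frac12r_{i,m}^2$ and $\hat\ell=\frac12(r_{i,m}+\mu x_{i,m}^\top u)^2$.
3. The two parties update
$$w_0\leftarrow w_0-\eta_0\,r_{i,m}x_{i,0},\qquad w_m\leftarrow w_m-\eta_m\frac{d_m}{\mu}(\hat\ell-\ell)\,u .$$

Indices $k$ always range over clients. We regard (1) as defined for every pair $(i,m)$ at the start of every round, and write $r_m\in\mathbb R^n$ for the resulting vectors.

### C. Asynchronous Updates

In each round, the pair $(i,m)$ is drawn with probability $p_m/n$, independently of the past. The age of an entry of client $m$ is thus geometric, on the scale $n/p_m$. In particular, no deterministic bound on the delay exists.

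### D. Algorithm with Server Replay

In the replay variant, the server tosses a fair coin in each round. On heads it performs the round above. On tails it draws a uniform row $i$ and updates
$$w_0\leftarrow w_0-\eta_0\Big(x_{i,0}^\top w_0+\sum_kc_{i,k}-y_i\Big)x_{i,0}.$$
On average this adds one local step per message. The clients and the message format are unchanged.

## IV. Convergence Analysis

### A. Theoretical Difficulty

The usual analysis bounds the staleness error by the distance travelled during the delay. This treats staleness as adversarial and gives nothing beyond learning rates of order $1/n$. We instead solve the mean dynamics in the frequency domain and bound the noise that feeds back into it.

The main obstacle is the direction along which the server cancels the clients' restoring force. There the average residual does not control the feedback, since a few samples of high leverage can drive it. We therefore track both the average sample and the worst sample.

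### B. Assumptions

**Assumption IV.1 (Bounded Features).** $|x_{i,m}|^2\le L$ for all samples and all parties.

**Assumption IV.2 (Independent Rounds).** Rounds are drawn as in Section III-C, with $p_*=1/\min_mp_m<\infty$.

Throughout, $C$ denotes a constant bounded by a fixed polynomial in $p_*$, and $a\lesssim b$ means $a\le Cb$. Note that $M\le p_*$. With maxima taken over clients, put
$$d_*=\max_md_m,\qquad \varepsilon_0=\eta_0L,\qquad \varepsilon=L\max_m\eta_m,\qquad \varepsilon_-=\min\{\varepsilon_0,\varepsilon\},$$
$$\Lambda=\varepsilon_0+\varepsilon d_*+n\varepsilon\varepsilon_-,\qquad D=\sum_{m=0}^M\Big(\frac{|w_m^0-w_m^*|^2}{\eta_m}+|X_m(w^0_m-w_m^*)|^2\Big).$$

A *shared direction* is a nonzero vector in the column spaces of all of $X_0,\dots,X_M$. The *separation* $\gamma$ is the largest number in $[0,1]$ such that
$$\sum_{m=1}^Mp_m|X_0w_0+X_mw_m|^2\ge\gamma\sum_{m=1}^Mp_m|X_mw_m|^2\quad\text{for all }w.\tag{2}$$
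The left side vanishes only if $X_mw_m=-X_0w_0$ for every client. Comparing the kernels of the two quadratic forms shows that $\gamma=0$ if and only if a shared direction exists.

### C. Theorems

Both assumptions are in force below. The proofs are in the appendices.

**Theorem IV.3 (Divergence).** *Let $M\ge2$, $n\ge4$, and $d_m\ge2$ for every client. Suppose that the orthogonal projector onto the column space of $[X_0,\dots,X_M]$ has diagonal entries at most $1/2$. Let $\varphi$ be a shared direction, and put $q_m=X_m^+\varphi$ and $g_m=(X_m^+)^\top q_m$, where $+$ denotes the pseudoinverse. There is a constant $C$ such that, if*
$$\min_{i,\ m\ge1}|x_{i,m}|^2|q_m|^2\ \ge\ C\max_{0\le m\le M}\frac{|g_m|^2}{\eta_m^2},\tag{3}$$
*then from every initial point the cascade satisfies*
$$\sum_{t\ge0}(1-1/n)^t\,\mathbb E[f(w^t)-f^*]=\infty .$$

*Remark IV.4.* Suppose that each party's first feature is the constant $1$ and its other features are centered. Taking $\varphi=\mathbf 1$ gives $|q_m|=1$ and $|g_m|^2=1/n$. So (3) holds as soon as all learning rates exceed $C/\sqrt n$. The expected loss then has exponential growth rate at least $1/n$ along a subsequence, whatever the labels and however small $\mu$ is.

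**Theorem IV.5 (Convergence).** *There is a constant $C$ such that, if $\Lambda\le1/C$, then for every data set and every $T\ge1$ the cascade satisfies*
$$\frac1T\sum_{t<T}\mathbb E[f(w^t)-f^*]\lesssim\frac{(1+n\varepsilon_-)D}{T}+\Lambda(\sigma^2+\mu^2L).$$

**Corollary IV.6 (Stability Region).** *Let $M\ge2$ clients have a common dimension $d\ge2$ and a common learning rate $\eta$, and let $n\ge\max\{10,d\}$. If $\Lambda\le1/C$, the time-averaged expected loss stays bounded for every data set and initial point. If $\Lambda\ge C$, it is unbounded for some data set and initial point.*

*Remark IV.7.* The largest safe common learning rate is of order $1/(L(d+\sqrt n))$. If $n\gg d^2$ and the clients use the usual ZOO rate, of order $1/(Ld)$, the server must slow down to order $d/(Ln)$. The server's dimension does not appear in $\Lambda$, in agreement with [1], but its learning rate is tied to that of the clients.

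*Remark IV.8.* Both optimizers are needed for the term $n\varepsilon\varepsilon_-$. It vanishes as $\eta_0\to0$. It also vanishes if the clients use exact gradients: the proof of Theorem IV.5 then applies with $U=0$ and with $\Lambda$ replaced by $\varepsilon_0+\varepsilon$.

**Theorem IV.9 (Separation and Replay).** *There is a constant $C$ such that, if $\gamma>0$ and $\varepsilon_0+\varepsilon d_*\le\gamma/C$, the cascade satisfies*
$$\frac1T\sum_{t<T}\mathbb E[f(w^t)-f^*]\lesssim\frac1\gamma\Big[\frac DT+(\varepsilon_0+\varepsilon d_*)(\sigma^2+\mu^2L)\Big].$$
*With server replay, the same statement holds on every data set with $\gamma$ replaced by $1/2$.*

*Remark IV.10.* These theorems give a dichotomy. Fix a data set with nonzero client feature vectors, $M\ge2$ and client dimensions at least two. Repeat every sample $j$ times, and use a common learning rate. Repetition preserves $L$, $\gamma$ and $q_m$, and divides the leverages and $|g_m|^2$ by $j$. As $j\to\infty$, the stability threshold is therefore $\Theta(j^{-1/2})$ if there is a shared direction, and stays bounded away from zero otherwise.

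## V. Limitations and Discussions

Table I compares the conditions for a common learning rate.

**Table I: Admissible learning rate, up to factors depending on $p_*$**

| Method and analysis | Order of $\eta L$ | Losses | Shown optimal here |
|---|---|---|---|
| Delay-based bounds [1], [2] | at most $1/n$ | non-convex | no |
| Cascade, Corollary IV.6 | $1/(d+\sqrt n)$ | least squares | yes |
| Cascade with replay, Theorem IV.9 | $1/d$ | least squares | yes |

The last row is optimal because the example in Appendix B-G that forces $\eta L\lesssim1/d$ has no server features, so replay does not affect it.

Our results concern scalar linear models, single samples drawn independently, and mean-square stability. We have not optimized the dependence on $p_*$, and we report no experiments. Split networks often have bias terms on both sides of the cut, which suggests a similar effect, but we do not prove this.

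Replay removes $n$ from the stability condition and from the noise floor. It does not remove it from $D$, whose second term is a sum over all samples. That term is at most $nL|w^0-w^*|^2$, the cost of using a learning rate of order $1/(nL)$, and it is much smaller when the features are spread over many directions.

Finally, we make no new privacy claim. Replay uses only data that the server already holds.

## VI. Conclusions

We determined, up to constants, the learning rates at which cascaded hybrid optimization is stable on least squares. The server and the clients are coupled by the condition $n\eta\min\{\eta_0,\eta\}L^2\lesssim1$. The coupling arises exactly when all parties share a feature direction. Training the server on stored rows removes it, so each optimizer can again use its own natural learning rate.

## Appendix A: Divergence Analysis

### A. Notation

Write $\Delta x^t=x^{t+1}-x^t$, $\beta=1-1/n$ and $\alpha_k=p_k/n$. Let $v_k=X_kw_k-c_k$ be the staleness of client $k$. Let $\chi^t_{i,k}$ indicate that round $t$ selects $(i,k)$. Then
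$$\Delta c_k^t=\alpha_kv_k^t+\nu_k^t,\qquad \nu^t_{i,k}=(\chi^t_{i,k}-\alpha_k)v^t_{i,k}.\tag{4}$$
The $\nu_k^t$ are martingale differences with conditional covariance
$$\alpha_k\operatorname{diag}_i(v_{i,k}^2)-\alpha_k^2v_kv_k^\top.\tag{5}$$
All variables are bounded at each fixed time. In this appendix, $\|x\|_\beta^2=\sum_{t\ge0}\beta^t\,\mathbb E|x^t|^2$.

### B. Lemmas

**Lemma A.1 (Zeroth-Order Noise).** *Condition on the past and on $(i,m)$, and write $x=x_{i,m}$, $r=r_{i,m}$, $d=d_m$. The client's estimator equals $rx+\omega$, where*
$$\mathbb E\omega=0,\qquad\mathbb E\omega\omega^\top\preceq2L(r^2+\mu^2L)I.$$
*If $d\ge2$ and $x\ne0$, then also $\mathbb E\omega\omega^\top\succ\frac12r^2|x|^2I$.*

*Proof.* We have $\omega=r(duu^\top-I)x+\frac{d\mu}2(x^\top u)^2u$. Both terms have mean zero. The first is even in $u$ and the second is odd, so they are uncorrelated. The fourth moments of the sphere give
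$$\mathbb E\omega\omega^\top=r^2\,\frac{d|x|^2I+(d-2)xx^\top}{d+2}+\frac{d^2\mu^2}4\,\mathbb E[(x^\top u)^4uu^\top].$$
The last expectation is positive definite when $x\neq0$. By Hölder's inequality it is at most $15|x|^4I/(d(d+2)(d+4))$. Both claims follow. ∎

### C. Bound the staleness by the residuals

Assume the hypotheses of Theorem IV.3. Suppose, for a contradiction, that $\mathcal R=\sum_mp_m\|r_m\|_\beta^2$ is finite.

Let $\Pi$ project onto the orthogonal complement of the column space of $[X_0,\dots,X_M]$, so that $\Pi_{ii}\ge1/2$. Since $\Pi v_k=-\Pi c_k$, Eq. (4) gives
$$\Pi c_k^{t+1}=(1-\alpha_k)\Pi c_k^t+\Pi\nu_k^t,\qquad\Pi c_k^0=0.$$
By (5) and $\alpha_k\le1/4$, we have $\mathbb E|\Pi\nu_k^t|^2\ge\frac14\alpha_k\mathbb E|v_k^t|^2$. Orthogonality of martingale differences yields
$$\|\Pi c_k\|_\beta^2=\frac{\beta}{1-\beta(1-\alpha_k)^2}\|\Pi\nu_k\|_\beta^2\ge\frac{p_k}{16}\|v_k\|_\beta^2 .$$

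On the other hand, (1) gives
$$\Pi\Big(\sum_mr_m-(M-1)r_k\Big)=(M-1)\Pi c_k-\Pi y .$$
Here $\Pi c_k$ has mean zero, $\Pi y$ is deterministic and $M\ge2$. Hence $\|\Pi c_k\|_\beta^2\lesssim\mathcal R$, and therefore
$$\|v_k\|_\beta^2\lesssim\mathcal R.\tag{6}$$

Next, sum (4) over time and treat its two terms separately:
$$\|c_k-c_k^0\|_\beta\le\frac{\alpha_k}{1-\sqrt\beta}\|v_k\|_\beta+\sqrt{n-1}\,\|\nu_k\|_\beta\le3\|v_k\|_\beta,\tag{7}$$
where the drift uses Young's convolution inequality and the noise uses orthogonality and (5).

### D. Follow the broken conservation law

Define
$$N=\sum_{m=1}^M\frac{q_m^\top w_m}{\eta_m}-\frac{q_0^\top w_0}{\eta_0}.$$
Since $q_m^\top x_{i,m}=\varphi_i$ for every party, a round $(i,m)$ changes $N$ by
$$-(r_{i,m}\varphi_i+q_m^\top\omega)+r_{i,m}\varphi_i=-q_m^\top\omega.$$
So $N$ is a martingale. Let $A$ be the minimum and $B$ the maximum in (3). Lemma A.1 gives the strict inequality
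$$\sum_t\beta^t\operatorname{Var}N^t=(n-1)\|\Delta N\|_\beta^2>\frac{n-1}{2n}A\mathcal R\ge\frac14A\mathcal R.\tag{8}$$

We now bound the same sum from above. Since $q_m$ lies in the row space of $X_m$, we have $q_m^\top w_m=g_m^\top X_mw_m$. Moreover,
$$X_kw_k=c_k+v_k,\qquad X_0w_0=r_1+y-v_1-\sum_kc_k .$$
Up to a deterministic constant, $N$ is thus a sum of inner products of the vectors $g_m/\eta_m$ with $r_1$, $v_k$ and $c_k-c_k^0$. By (6) and (7),
$$\sum_t\beta^t\operatorname{Var}N^t\lesssim B\mathcal R .$$
This contradicts (8) when the constant in (3) is large enough. Hence $\mathcal R=\infty$.

Finally, $f(w)-f^*=|\sum_mX_m(w_m-w_m^*)|^2/(2n)$. Condition on the past and on $(i,m)$, and keep only the variance due to $\omega$. Lemma A.1 gives
$$\mathbb E[f(w^{t+1})-f^*]\ge\frac{\eta_m^2\|X_m\|_F^2|x_{i,m}|^2}{4n}\,r_{i,m}^2 .$$
The coefficient is positive for every $(i,m)$ by (3). So $\mathcal R=\infty$ forces the discounted loss to be infinite. This proves Theorem IV.3. ∎

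## Appendix B: Convergence Analysis

### A. Notation

Fix $T$. In this appendix, $\|x\|^2=\sum_{t<T}\mathbb E|x^t|^2$. We write $\mathbb E_i$ and $\mathbb E_{i,m}$ for averages with weights $1/n$ and $p_m/n$.

Set $p_0=1$ and rescale:
$$\theta_m=\frac{w_m-w_m^*}{\sqrt{p_m\eta_m}},\qquad a_{i,m}=\sqrt{p_m\eta_m}\,x_{i,m}.$$
We pad each $a_{i,m}$ with zeros to the length of the full vector $\theta$. Define
$$a_i=\sum_{m=0}^Ma_{i,m},\qquad b_{i,m}=a_{i,0}+\frac{a_{i,m}}{p_m},$$
$$H=\mathbb E_i\,a_ia_i^\top,\qquad Q=\mathbb E_{i,m}(b_{i,m}-a_i)(b_{i,m}-a_i)^\top .$$
Since $\sum_{m\ge1}p_mb_{i,m}=a_i$, we have $H+Q=\mathbb E_{i,m}b_{i,m}b_{i,m}^\top$. Also $f-f^*=\frac12\theta^\top H\theta$ and $\mathbb E_i\,e_ia_i=0$.

The norms satisfy $|a_{i,0}|^2\le\varepsilon_0$ and $|a_{i,k}|^2\le\varepsilon$. Both $|a_i|^2$ and $|b_{i,m}|^2$ are at most $\bar\varepsilon:=\varepsilon_0+p_*\varepsilon$. The hypotheses of the theorems let us assume that $\bar\varepsilon$ is below any required $1/C$. Note also that
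$$|\theta^0|^2+n\,\theta^{0\top}(H+Q)\theta^0\lesssim D.\tag{9}$$

### B. Separate the mean dynamics from the noise

For all parties, define a moving average $\bar\theta$ and two further vectors by
$$\bar\theta^0=\theta^0,\qquad s_m=p_m(\theta_m-\bar\theta_m),\qquad\Delta\bar\theta=s/n,\qquad\psi=\bar\theta+s .$$
Then $\theta=\psi+Ps$, where $P$ is block diagonal with blocks $(1/p_m-1)I$. Furthermore,
$$s^{t+1}=\beta s^t+\Delta\psi^t,\qquad s^0=0.\tag{10}$$

Let $\zeta_{i,k}=a_{i,k}^\top s/p_k-v_{i,k}$. This is the deviation of a table entry from the embedding computed with the moving average. By (4),
$$\zeta_k^{t+1}=(1-\alpha_k)\zeta_k^t+\nu_k^t,\qquad\zeta_k^0=0.\tag{11}$$
By (5),
$$\|\zeta_{i,k}\|^2\le\frac{\alpha_k(1-\alpha_k)}{1-(1-\alpha_k)^2}\|v_{i,k}\|^2\le\frac12\|v_{i,k}\|^2 .$$
The triangle inequality in the definition of $\zeta_{i,k}$ now gives
$$\|v_{i,k}\|^2+\|\zeta_{i,k}\|^2\lesssim\|a_{i,k}^\top s\|^2.\tag{12}$$

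Substituting the definitions into (1) gives
$$r_{i,m}=e_i+a_i^\top\psi+(b_{i,m}-a_i)^\top s+\sum_{k\ne m}\zeta_{i,k}.\tag{13}$$
A round $(i,m)$ changes $\theta$ by $-r_{i,m}b_{i,m}-\xi_{\rm zo}$, where $\xi_{\rm zo}$ equals $\sqrt{\eta_m/p_m}\,\omega$ in block $m$ and zero elsewhere. Let $\xi_{\rm sa}$ be $r_{i,m}b_{i,m}$ minus its conditional mean. Averaging (13) against $b_{i,m}$ yields
$$\Delta\theta+H\psi+Qs=-\xi_{\rm sa}-\xi_{\rm zo}-\sum_kG_k\zeta_k,\tag{14}$$
where the $i$-th column of $G_k$ is $n^{-1}\sum_{m\ne k}p_mb_{i,m}$.

We use the transform $\sum_tx^tz^{-t}$ and write
$$\lambda=z-1,\qquad h=\frac{\lambda}{\lambda+1/n},\qquad \mathcal A=\lambda(I+hP)+H+hQ,\qquad K=\mathcal A^{-1}.$$
By (10), $s=h(\psi-\theta^0)$. By linearity of (14), $\psi$ is the sum of

- the *initial response*, which solves (14) with zero right side, and
- the *noise responses* $-K\xi_{\rm sa}$, $-K\xi_{\rm zo}$ and $-K(\lambda+\alpha_k)^{-1}G_k\nu_k$.

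The part of $s$ belonging to a noise response is $h$ times that response.

When estimating these responses we may assume $H\succ0$. Indeed, replace $H$ by $H+\delta I$ and keep the inputs fixed. The responses up to time $T$ are continuous in $\delta$, and the estimates below remain valid as $\delta\downarrow0$. We will use $H+Q\preceq I/4$ and $a_i^\top H^{-1}a_i\le n$. The latter follows from $a_ia_i^\top\preceq nH$.

### C. Lemmas

Let $\langle\cdot\rangle$ denote the average over $|z|=1$. For a matrix, $\operatorname{Re}$ denotes its Hermitian part.

**Lemma B.1 (Mean Dynamics).** *The function $K$ is analytic on $|z|\ge1$ and vanishes at infinity. On the circle, $|h|\le2$ and $|1-h|\le1$. Moreover,*

(a) $\langle|h|^2K^*K\rangle\preceq4nI$,

(b) $\langle K^*(H+\frac12|h|^2Q)K\rangle\preceq6p_*I$,

(c) $\langle K^*(I+2n|1-h|^2Q)K\rangle\preceq H^{-1}$.

*The same bounds hold with $K$ and $K^*$ interchanged.*

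*Proof.* For $|z|\ge1$ we have $\operatorname{Re}\lambda\ge-|\lambda|^2/2$. For $z\neq1$ this gives
$$\operatorname{Re}\frac1\lambda\ge-\frac12,\qquad\operatorname{Re}h\ge\Big(1-\frac1{2n}\Big)|h|^2,\qquad\operatorname{Re}\frac h\lambda\ge n|1-h|^2-\frac{|h|^2}2,$$
with equalities on the circle. The middle inequality implies $|h|\le2$, and $|\lambda+1/n|\ge1/n$ implies $|1-h|\le1$. Hence
$$\operatorname{Re}(\mathcal A/\lambda)\succeq I-\tfrac12H-2Q+n|1-h|^2Q\succeq\tfrac12I+n|1-h|^2Q.\tag{15}$$
Thus $\mathcal A$ is invertible and $K^*K\preceq4|\lambda|^{-2}I$. At $z=1$ we have $\mathcal A=H\succ0$, and at infinity $K\sim(I+P)^{-1}/z$. This proves analyticity and shows that $\langle K\rangle=0$.

Part (a) follows from $\langle|\lambda+1/n|^{-2}\rangle=1/(1-\beta^2)\le n$.

For (b), use $\lambda h=\lambda-h/n$. On the circle,
$$\operatorname{Re}\mathcal A=H+(\operatorname{Re}h)Q-\frac{|\lambda|^2}2(I+P)-\frac{\operatorname{Re}h}nP .$$
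Since $\frac12|h|^2\le\operatorname{Re}h\le|h|^2$ there,
$$H+\tfrac12|h|^2Q\preceq\operatorname{Re}\mathcal A+p_*\Big(\frac{|\lambda|^2}2+\frac{|h|^2}n\Big)I .$$
Multiply by $K^*$ on the left and $K$ on the right, and average. The first term contributes $\operatorname{Re}\langle K\rangle=0$. The other two contribute at most $2p_*I$ and, by (a), $4p_*I$.

For (c), we have $1/\bar\lambda=-1-1/\lambda$ on the circle. Therefore
$$K^*\operatorname{Re}(\mathcal A/\lambda)K=\operatorname{Re}(K/\bar\lambda)=-\operatorname{Re}K-\operatorname{Re}\frac{K-H^{-1}}\lambda+\frac12H^{-1}.$$
The function $(K-H^{-1})/\lambda$ is analytic on $|z|\ge1$ and vanishes at infinity, so it has mean zero. The right side thus averages to $\frac12H^{-1}$, and (15) gives (c).

Finally, $\mathcal A$ is symmetric with real coefficients, so $K(z)^*=K(\bar z)$. This gives the last claim. ∎

**Lemma B.2 (Filtered Noise).** *Let $\xi^t$ be martingale differences with $\sum_{t<T}\mathbb E\xi^t\xi^{t\top}\preceq\Sigma$. For a stable causal filter $F$, we have $\|F\xi\|^2\le\operatorname{tr}\langle F\Sigma F^*\rangle$.*

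*Proof.* Write $F=\sum_jF_jz^{-j}$. Orthogonality gives $\|F\xi\|^2\le\sum_j\operatorname{tr}(F_j\Sigma F_j^\top)$. Apply Parseval's identity. ∎

**Lemma B.3 (Initial Response).** *The initial response satisfies*
$$\sum_{t<T}\big(\psi^\top H\psi+s^\top Qs+|s|^2/n\big)\lesssim D.$$

*Proof.* The transform of $\psi-\theta^0$ is $-(z/\lambda)KH\theta^0$. Since $h/\lambda=n(1-h)$, the transforms of $s$ and $\Delta\theta$ are
$$-nz(1-h)KH\theta^0\qquad\text{and}\qquad-z(I+hP)KH\theta^0 .$$
Parseval's identity, Lemma B.1(c) and (9) give
$$\sum_t\big(|s|^2/n+s^\top Qs+n|\Delta\theta|^2\big)\lesssim n\,\theta^{0\top}H\theta^0\lesssim D.\tag{16}$$

Take the inner product of $\Delta\theta+H\psi+Qs=0$ with $\psi=\theta-Ps$ to get
$$\psi^\top H\psi=-\theta^\top\Delta\theta+s^\top P\Delta\theta-\psi^\top Qs .$$
The three terms satisfy
$$-\theta^\top\Delta\theta=-\tfrac12\Delta|\theta|^2+\tfrac12|\Delta\theta|^2,\qquad s^\top P\Delta\theta\lesssim|s|^2/n+n|\Delta\theta|^2,$$
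$$\psi^\top Qs=\tfrac n2\Delta(\bar\theta^\top Q\bar\theta)+\big(1-\tfrac1{2n}\big)s^\top Qs .$$
Sum over $t<T$ and apply (9) and (16). ∎

### D. Bound the average sample

For the actual process, define
$$Y=\sum_{t<T}\mathbb E(\psi^\top H\psi+s^\top Qs),\qquad S=\mathbb E_i\sum_k\|a_{i,k}^\top s\|^2,\qquad R=\mathbb E_{i,m}\|r_{i,m}\|^2 .$$
Let $S_\infty$ and $R_\infty$ be the corresponding maxima over $i$ and over $(i,m)$. Put
$$U=R+T\mu^2L,\qquad W=Y+S.$$
All these quantities are finite. By (12), (13) and $\theta=\psi+Ps$,
$$R\lesssim T\sigma^2+W,\qquad\sum_{t<T}\mathbb E[f(w^t)-f^*]\lesssim W.\tag{17}$$

We apply Lemma B.2 to each noise response, with the following matrices $\Sigma$.

1) *Sampling noise.* Take $\Sigma=\mathbb E_{i,m}\|r_{i,m}\|^2b_{i,m}b_{i,m}^\top$. Then
$$\Sigma\preceq R_\infty(H+Q),\qquad\operatorname{tr}\Sigma\le\bar\varepsilon R.$$

2) *ZOO noise.* By Lemma A.1, we may take $\Sigma=C\varepsilon UI$ on the client blocks and zero on the server block. Then $\operatorname{tr}\Sigma\lesssim\varepsilon d_*U$.

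3) *Table noise of client $k$.* On the circle, $|\lambda+\alpha_k|\ge\alpha_k$. By (5), we may absorb this scalar filter and take
$$\Sigma=\alpha_k^{-1}G_k\operatorname{diag}_i(\|v_{i,k}\|^2)G_k^\top\preceq p_k^{-1}\,\mathbb E_{i,m}\|v_{i,k}\|^2b_{i,m}b_{i,m}^\top,$$
where the inequality applies Cauchy–Schwarz to each column of $G_k$. By (12),
$$\Sigma\preceq CS_\infty(H+Q),\qquad\operatorname{tr}\Sigma\lesssim\bar\varepsilon S.$$

Each noise response contributes at most $\operatorname{tr}\big(\Sigma\langle K^*(H+|h|^2Q)K\rangle\big)$ to $Y$. By Lemma B.1(b), this is at most $12p_*\operatorname{tr}\Sigma$. Adding the initial response and using (17), we obtain
$$Y\lesssim D+(\varepsilon_0+\varepsilon d_*)\big(T\sigma^2+T\mu^2L+W\big).\tag{18}$$

It remains to control $S$. By (10), $s^t=(h\psi)^t-\beta^t\theta^0$. Since $|h|\le2$, Eq. (9) gives $\sum_{t<T}\mathbb E\,s^\top Hs\lesssim Y+D$. Hence
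$$\mathbb E_{i,m}\|b_{i,m}^\top s\|^2=\sum_{t<T}\mathbb E\,s^\top(H+Q)s\lesssim Y+D.\tag{19}$$

### E. Use the separation

Apply (2) with $w_0=\sqrt{\eta_0}\,s_0$ and $w_m=\sqrt{\eta_m/p_m}\,s_m$. This gives $\gamma S\le\mathbb E_{i,m}\|b_{i,m}^\top s\|^2$. By (18) and (19),
$$W\lesssim\gamma^{-1}\big[D+(\varepsilon_0+\varepsilon d_*)(T\sigma^2+T\mu^2L+W)\big].$$
If $\varepsilon_0+\varepsilon d_*\le\gamma/C$, the term in $W$ on the right can be absorbed. Eq. (17) then gives the first part of Theorem IV.9.

Replay is exactly the cascade with one extra client whose features are zero and whose activation probability is $1/2$. The other probabilities are halved, so $p_*$ at most doubles. For this system, the left side of (2) satisfies
$$\tfrac12|X_0w_0|^2+\tfrac12\sum_mp_m|X_0w_0+X_mw_m|^2\ge\tfrac14\sum_mp_m|X_mw_m|^2 .$$
The sum on the right side of (2) is now $\frac12\sum_mp_m|X_mw_m|^2$, so the separation is at least $1/2$. The extra client can be given its initial parameter as minimizer, so it does not change $D$. This proves Theorem IV.9. ∎

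### F. Bound the worst sample

We now make no assumption on $\gamma$. Put
$$\Xi=nD+R_\infty+S_\infty+n\varepsilon U .$$
For every fixed vector $a$,
$$\|a^\top s\|^2\lesssim|a|^2\,\Xi.\tag{20}$$
To see this, consider each response in turn.

1) The initial response contributes at most $CnD|a|^2$, by Lemma B.3.

2) The ZOO response contributes at most $Cn\varepsilon U|a|^2$, by Lemma B.1(a).

3) The sampling and table responses contribute at most $C(R_\infty+S_\infty)|a|^2$. This uses $\langle|h|^2K(H+Q)K^*\rangle\preceq24p_*I$, which follows from Lemma B.1(b) and $|h|\le2$.

In particular,
$$S_\infty\lesssim\varepsilon\Xi.\tag{21}$$

We next bound $R_\infty$, and here a numerical constant matters. Split $1=h+(1-h)$ in the part involving $Q$. The triangle inequality and Lemma B.1(b) and (c) give
$$\begin{aligned}\langle a_i^\top K(H+Q)K^*a_i\rangle^{1/2}&\le\langle a_i^\top KHK^*a_i\rangle^{1/2}+\langle|h|^2a_i^\top KQK^*a_i\rangle^{1/2}+\langle|1-h|^2a_i^\top KQK^*a_i\rangle^{1/2}\\&\le C\sqrt{\bar\varepsilon}+\Big(\frac{a_i^\top H^{-1}a_i}{2n}\Big)^{1/2}\le C\sqrt{\bar\varepsilon}+\frac1{\sqrt2}\le\frac34 .\end{aligned}$$
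So the sampling response contributes at most $\frac34\sqrt{R_\infty}$ to $\|a_i^\top\psi\|$, and the table responses contribute at most $C\sqrt{S_\infty}$.

The ZOO response contributes at most $C\sqrt{n\varepsilon U}$, by Lemma B.1(c). The initial response contributes at most $C\sqrt{nD}$, by Lemma B.3 and $a_ia_i^\top\preceq nH$. The last two terms of (13) have norm at most $C\sqrt{S_\infty}$, by (12). Therefore
$$\sqrt{R_\infty}\le\sigma\sqrt T+\tfrac34\sqrt{R_\infty}+C\sqrt{nD+S_\infty+n\varepsilon U}.$$
Absorb the term $\frac34\sqrt{R_\infty}$, and then absorb $S_\infty$ using (21). This gives
$$\Xi\lesssim T\sigma^2+nD+n\varepsilon U.\tag{22}$$

### G. Combine the bounds

We have two bounds on $S$. First, (21) gives $S\lesssim\varepsilon\Xi$. Second, $a_{i,m}/p_m=b_{i,m}-a_{i,0}$, so (19) and (20) with $a=a_{i,0}$ give $S\lesssim Y+D+\varepsilon_0\Xi$. Together,
$$S\lesssim Y+D+\varepsilon_-\Xi .$$
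Inserting (22), (18) and (17), we obtain
$$W\lesssim(1+n\varepsilon_-)D+\Lambda\big(T\sigma^2+T\mu^2L+W\big).$$
If $\Lambda\le1/C$, the last term can be absorbed. Eq. (17) completes the proof of Theorem IV.5. ∎

For Corollary IV.6, the first claim is Theorem IV.5. If $\Lambda\ge C$, one of its three terms is large. We give a data set for each case, with $y=0$.

1) *$\varepsilon_0>2$.* Give the server the single feature $\sqrt L$ and give the clients zero features. Then $w_0^t=(1-\varepsilon_0)^tw_0^0$, which diverges for $w_0^0\ne0$.

2) *$\varepsilon d>2$.* Give nonzero features only to client $1$. Let its rows be $\sqrt L$ times standard basis vectors, each occurring at least once. The covariance formula in Lemma A.1 gives
$$\mathbb E|w_1^{t+1}|^2\ge\mathbb E|w_1^t|^2+p_1\eta(\varepsilon d-2)\,\mathbb E|X_1w_1^t|^2/n .$$
Since $X_1$ has full column rank, the expected loss grows geometrically from any $w_1^0\ne0$.

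3) *$n\varepsilon\varepsilon_-\ge C$.* Choose numbers $\rho_i$ with $\sum_i\rho_i=0$ and $1\le|\rho_i|\le2$. Pairs $\pm1$ suffice, together with one triple $2,-1,-1$ if $n$ is odd. Put $\kappa^2=\varepsilon_-/\varepsilon$ and
$$x_{i,0}=\sqrt L,\qquad x_{i,m}=\sqrt{L/5}\,(\kappa,\rho_i,0,\dots,0)\quad(m\ge1).$$
Assumption IV.1 holds, and the leverages are at most $5/n\le1/2$. For $\varphi=\mathbf 1$ and every client,
$$|x_{i,m}|^2|q_m|^2\ge\frac1{\kappa^2}=\frac\varepsilon{\varepsilon_-},\qquad\frac{|g_m|^2}{\eta^2}=\frac{25}{n\varepsilon_-^2}.$$
For the server, $|g_0|^2/\eta_0^2=1/(n\varepsilon_0^2)\le1/(n\varepsilon_-^2)$. So (3) holds when $n\varepsilon\varepsilon_-\ge C$, and Theorem IV.3 makes the discounted loss infinite. Bounded time averages would make that sum finite, so the time averages are unbounded.

This proves Corollary IV.6. ∎
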